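# Complete Identification of Causal Effects Under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical algorithms for identifying causal effects are complete under strict positivity, which cannot hold when an observed variable is a function of other observed variables. We prove the corresponding completeness theorem for causal graphs with functional variables. We replace strict positivity by the strongest marginal positivity constraints that the functional dependencies allow, and give a polynomial-time algorithm that finds an identifying formula exactly when one exists. Functional variables may be hidden or observed, they may be treatments or outcomes, and the data may include experiments. The algorithm is also complete in two further settings. In the first, the numbers of states are prescribed powers of a large prime power, and minimum cuts decide identifiability. In the second, the functions are known linear maps of real variables, such as sums and differences, and all other mechanisms are nonparametric.

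## 1 Introduction

The causal effect $\Pr_{\mathbf x}(\mathbf Y)$ is the distribution that outcomes $\mathbf Y$ would have if treatments $\mathbf X$ were set to $\mathbf x$. It is *identifiable* when the causal graph and the distribution of the observed variables $\mathbf V$ leave only one possible value for it [12]. The classical form of this problem is solved: the algorithms of [7, 13, 14] run in polynomial time and are complete under strict positivity, $\Pr(\mathbf V)>0$. The same is true when experiments are available [9, 11]. No positivity assumption is stronger than strict positivity, so a failure of these algorithms means that no such assumption can make the effect identifiable.

Strict positivity is impossible once an observed variable is determined by others. This happens with totals, change scores and composite indices, and one recommendation in epidemiology is to focus on either the determined variable or its parents [1]. Chen and Darwiche [3] began the systematic study of identification with such *functional* variables, following work on other kinds of qualitative knowledge [15]. They showed how to eliminate hidden functional variables. They also showed how to eliminate an observed one with observed parents, provided that it is not a treatment or an outcome and that no positivity constraint mentions it. Their remaining reduction leads to identification under very weak positivity, for which they noted that algorithms are lacking. Later methods that tolerate zero probabilities [4, 8] are sound but are not known to be complete with functional variables; see also [2]. The classical question has therefore remained open in this setting: *is there any positivity assumption under which a given effect is identifiable?*

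Elimination cannot answer this question. Suppose that $X$ affects $Y$ only through $M=f(X,T)$, that $X$ and $Y$ are confounded, and that $T$ is an independent observed variable. Eliminating $M$ leaves a confounded edge $X\to Y$, whose effect is unidentifiable. Yet $\Pr(X,M)>0$ is consistent with the functional dependency, and under this constraint the front-door formula holds, with $T$ acting as noise for $M$. If $T$ also affects $Y$ directly, the argument breaks down. A complete method must determine which variables can act as noise at each stage of a derivation.

We give such a method, called F-ID, and prove that it is complete in three settings.

1. **Unknown functions.** F-ID succeeds iff the effect is identifiable under some consistent set of marginal positivity constraints (Corollary 1). Any non-root variables may be functional.
2. **Unknown functions with prescribed state spaces.** When the numbers of states are powers of a large prime power, the same question is decided by minimum cuts (Theorem 1).
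3. **Known linear functions.** For every system of linear functions over the reals or a large finite field, identifiability is decided by matrix ranks (Theorem 2).

Our formulas use the two c-factor identities of Tian and Pearl [14]. Hwang et al. [8] previously studied when such identities can be evaluated in the presence of zeros. Our main contribution is the converse: whenever F-ID stops, two models agree on all the data and disagree on the effect. The construction of these models draws on the parity models of [13], the perturbation method of Evans [6], and generic linear network codes [10].

Section 2 fixes the setting. Section 3 determines which positivity constraints the functional dependencies allow. Section 4 introduces functional hedges, and Section 5 gives the algorithm and the completeness theorems. Section 6 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

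Uppercase letters denote variables, lowercase letters their states, and bold letters sets or their instantiations. Except when we work over the reals, each variable has finitely many states, and at least two.

### 2.1 Functional Identifiability

We are given a directed acyclic graph $G$, a set $\mathbf V$ of $n$ observed variables, and disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$. Some non-root variables are designated as *functional*. A *model* of $G$ assigns states and a conditional probability table to each variable, and the tables of functional variables contain only zeros and ones. The states of hidden variables are never restricted.

A *regime* is a set $\mathbf Z\subseteq\mathbf V$. We are given regimes $\mathcal Z=\{\mathbf Z_1,\dots,\mathbf Z_m\}$, and the *data* are the distributions $\Pr_{\mathbf z}(\mathbf V)$ for all instantiations $\mathbf z$ of these regimes. Purely observational data correspond to $\mathcal Z=\{\emptyset\}$.

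A *marginal positivity constraint* says that a set $\mathbf S\subseteq\mathbf V$ is *positive in* a regime $\mathbf Z\in\mathcal Z$: every $\mathbf s$ has $\Pr_{\mathbf z}(\mathbf s)>0$ for some $\mathbf z$. For $\mathbf Z=\emptyset$ this is $\Pr(\mathbf S)>0$. A set of constraints is *consistent* if some model satisfies it. The next definition is that of [3], extended to experiments.

**Definition 1.** The effect of $\mathbf X$ on $\mathbf Y$ is *F-identifiable* under constraints $\mathcal C$ if any two models that satisfy $\mathcal C$ and have the same data also have the same $\Pr_{\mathbf x}(\mathbf Y)$ for all $\mathbf x$.

### 2.2 Functional Projection and C-Factors

One variable *reaches* another if $G$ has a directed path from the first to the second whose intermediate nodes are hidden. The *functional projection* [3] is the graph on $\mathbf V$ that has $A\to B$ when $A$ reaches $B$, and $A\leftrightarrow B$ when some hidden non-functional variable reaches both.

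An observed variable is *derived* if it is functional and no hidden non-functional variable reaches it. Let $\mathbf W$ be the derived variables, and call the members of $\mathbf N=\mathbf V\setminus\mathbf W$ *stochastic*. Derived variables have no bidirected edges. From now on, graphical terms refer to the functional projection, with a fixed topological order $V_1,\dots,V_n$.

A *projected model* consists of independent hidden variables $\mathbf U$, a function $f_W(\mathrm{pa}_W)$ for each derived $W$, and a kernel $f_A(a\mid\mathrm{pa}_A,\mathbf u)$ for each stochastic $A$. Two kernels may depend on the same hidden variable only if their variables are joined by a bidirected edge. The following combines constructions from [3, 5].

**Proposition 1.** *Every model of $G$ has the same distributions $\Pr_{\mathbf z}(\mathbf V)$, in all regimes, as some projected model. The converse holds for every finite projected model in which each hidden variable enters at most two kernels.*

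For $\mathbf C\subseteq\mathbf N$, the *scope* of $\mathbf C$ is $\mathbf C^+=\mathbf C\cup\mathrm{Pa}(\mathbf C)$. A *sink* of $\mathbf C$ is a member with no child in $\mathbf C$. The *c-components* of $\mathbf C$ are its connected components under the bidirected edges between its members. The *c-factor*
$$Q[\mathbf C](\mathbf v)=\mathbb E_{\mathbf U}\prod_{A\in\mathbf C}f_A(a\mid\mathrm{pa}_A,\mathbf U)$$
depends only on the values of $\mathbf C^+$. Two identities follow directly from this definition [14]:
$$Q[\mathbf C]=Q[\mathbf C']\,Q[\mathbf C\setminus\mathbf C']\quad\text{if no bidirected edge joins }\mathbf C'\subseteq \mathbf C\text{ to }\mathbf C\setminus\mathbf C',\tag{1}$$
$$Q[\mathbf C\setminus A]=\sum_aQ[\mathbf C]\quad\text{if }A\text{ is a sink of }\mathbf C.\tag{2}$$

The *inputs* of regime $\mathbf Z$ are $\mathbf N\cup\mathbf Z$. Let
$$\Omega_{\mathbf Z}=\{\mathbf v:\ w=f_W(\mathrm{pa}_W)\text{ for all }W\in\mathbf W\setminus\mathbf Z\},$$
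and let $\Omega_{\mathbf Z}(\mathbf S)$ be the set of restrictions of these points to $\mathbf S$. Each instantiation of the inputs extends to exactly one $\mathbf v\in\Omega_{\mathbf Z}$, and there $\Pr_{\mathbf z}(\mathbf v)=Q[\mathbf N\setminus\mathbf Z](\mathbf v)$. Thus the data show this c-factor only on $\Omega_{\mathbf Z}$, and some terms of the sum in (2) may be missing.

## 3 Positivity Under Functional Dependencies

### 3.1 The Strongest Constraints

**Definition 2.** A *$\mathbf Z$-path* is a directed path, possibly a single node, that starts at an input of $\mathbf Z$ and whose other nodes lie in $\mathbf W\setminus\mathbf Z$. A set $\mathbf K\subseteq\mathbf V$ *determines* $\mathbf S$ in regime $\mathbf Z$ if it meets every $\mathbf Z$-path that ends in $\mathbf S$. The *basis* $B_{\mathbf Z}(\mathbf S)$ consists of the $V\in\mathbf S$ that $\mathbf S\setminus V$ does not determine.

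Let $\mathcal C^*$ require $\mathbf S$ to be positive in $\mathbf Z\in\mathcal Z$ whenever $B_{\mathbf Z}(\mathbf S)=\mathbf S$. Without derived variables, this is strict positivity. The framework of [3] also has conditional constraints $\Pr(\mathbf S\mid\mathbf T)>0$, which say that $\Pr(\mathbf t)>0$ implies $\Pr(\mathbf s,\mathbf t)>0$.

**Proposition 2.** *The set $\mathcal C^*$ is consistent and contains every consistent marginal constraint. If $\emptyset\in\mathcal Z$, each conditional constraint is either implied by $\mathcal C^*$ or inconsistent with it.*

For observational data, the consistency of $\mathcal C^*$ is due to Chen and Darwiche [3].

### 3.2 Cuts and Ranks

A small variable cannot supply enough variation for a large derived one. To account for this, we give each observed variable a positive integer *weight* $d_V$ and write $d(\mathbf S)=\sum_{V\in\mathbf S}d_V$.

**Definition 3.** The *cut rank* $\rho_{\mathbf Z}(\mathbf S)$ is the least weight of a set that determines $\mathbf S$ in regime $\mathbf Z$. The constraints $\mathcal C_d$ require $\mathbf S$ to be positive in $\mathbf Z\in\mathcal Z$ whenever $\rho_{\mathbf Z}(\mathbf S)=d(\mathbf S)$.

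A cut rank is one maximum-flow computation. The inputs of a regime are always positive under $\mathcal C_d$, since each input is a path by itself.

**Proposition 3.**

- *(a) Suppose each observed $V$ has $q^{d_V}$ states, where $q$ is a sufficiently large prime power. Then $\mathcal C_d$ is consistent and contains every consistent marginal constraint.*
- *(b) If $d_{V_i}=2^{n-i}$, then $\rho_{\mathbf Z}(\mathbf S)=d(B_{\mathbf Z}(\mathbf S))$ and $\mathcal C_d=\mathcal C^*$.*
- *(c) If $d_{V_i}=2^i$, then $\mathcal C_d$ says only that the inputs of each regime are positive.*

So the family $\mathcal C_d$ runs from $\Pr(\mathbf N)>0$, the kind of constraint used for elimination in [3], up to $\mathcal C^*$.

We need a second rank. In a *linear system* over a field $\mathbb K$, each observed $V$ ranges over $\mathbb K^{d_V}$ and each $f_W$ is linear. The kernels of stochastic variables need not be linear in any sense. Then $\Omega_{\mathbf Z}$ is a vector space on which every variable is a linear function of the inputs. The *linear rank* of $\mathbf S$ is $\dim\Omega_{\mathbf Z}(\mathbf S)$.

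## 4 Functional Hedges

In this section $r_{\mathbf Z}$ is either the cut rank, for models satisfying $\mathcal C_d$, or the linear rank, for a linear system. We use it in two tests.

**Definition 4.** A stochastic variable $A\in\mathbf S$ is *free* in $\mathbf S$, in regime $\mathbf Z$, if $r_{\mathbf Z}(\mathbf S)=r_{\mathbf Z}(\mathbf S\setminus A)+d_A$. The regime $\mathbf Z$ *covers* $\mathbf S$ if $r_{\mathbf X\cup\mathbf Z}(\mathbf S)=r_{\mathbf Z}(\mathbf S)$.

**Proposition 4.** *Let $\mathbf Z\in\mathcal Z$.*

- *(a) If $A$ is free in $\mathbf S$, then $\Omega_{\mathbf Z}(\mathbf S)$ is closed under changing the value of $A$.*
- *(b) If $\mathbf Z$ covers $\mathbf S$, then $\Omega_{\mathbf X}(\mathbf S)\subseteq\Omega_{\mathbf Z}(\mathbf S)$.*

*For the linear rank, both converses hold.*

Freeness ensures that all terms of the sum in (2) are available. Covering ensures that the intervention produces only values of $\mathbf S$ that occur in the data. It is automatic when no treatment is derived.

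**Definition 5.** Let $\mathbf D\subseteq\mathbf N\setminus\mathbf Z$ be connected by bidirected edges. A *functional hedge* for $\mathbf D$ in regime $\mathbf Z$ is a set $\mathbf C$, with $\mathbf D\subsetneq\mathbf C\subseteq\mathbf N\setminus\mathbf Z$, that is connected by bidirected edges and has no sink outside $\mathbf D$ that is free in $\mathbf C^+$.

Without derived variables every variable is free, and this is the hedge condition of [13]. The following procedure searches for a functional hedge.

> **Reduce$(\mathbf D,\mathbf Z)$.** Start with $\mathbf C=\mathbf N\setminus\mathbf Z$. Repeat these two steps until neither changes $\mathbf C$, then return $\mathbf C$.
>
> - Replace $\mathbf C$ by its c-component that contains $\mathbf D$.
> - Delete a sink of $\mathbf C$ that lies outside $\mathbf D$ and is free in $\mathbf C^+$, if there is one.

**Proposition 5.** *Reduce returns a functional hedge if one exists, and otherwise returns $\mathbf D$. Suppose it returns $\mathbf D$, that $\mathbf Z\in\mathcal Z$, and that $Q[\mathbf N\setminus\mathbf Z]>0$ on $\Omega_{\mathbf Z}$. Then $Q[\mathbf D]$ can be computed on $\Omega_{\mathbf Z}$ from the data by sums, products and quotients.*

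## 5 Complete Identification with Functional Dependencies

### 5.1 Unknown Functions

Call a variable *relevant* if it has a directed path to $\mathbf Y$, possibly a single node, that avoids $\mathbf X$. Let $\mathbf R$ be the relevant stochastic variables. On $\Omega_{\mathbf X}$, the variables in $\mathbf Y\cup\mathrm{Pa}(\mathbf R)$ are functions of $(\mathbf r,\mathbf x)$, and
$$\Pr\nolimits_{\mathbf x}(\mathbf r)=\prod_{\mathbf D}Q[\mathbf D](\mathbf v).\tag{3}$$
Here $\mathbf D$ ranges over the c-components of $\mathbf R$, and $\mathbf v$ is any point of $\Omega_{\mathbf X}$ that extends $(\mathbf r,\mathbf x)$.

> **F-ID.**
>
> 1. For each c-component $\mathbf D$ of $\mathbf R$, find $\mathbf Z\in\mathcal Z$, disjoint from $\mathbf D$, such that Reduce$(\mathbf D,\mathbf Z)=\mathbf D$ and $\mathbf Z$ covers $\mathbf D^+$. If there is none, FAIL.
> 2. For each relevant derived $W$, find $\mathbf Z\in\mathcal Z$ that omits $W$ and covers $\mathrm{Pa}(W)$. If there is none, FAIL.
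> 3. Obtain the c-factors from the regimes of line 1 and the functions from the regimes of line 2. Return the distribution of $\mathbf Y$ induced by (3).

The algorithm evaluates $O(mn^3)$ ranks, so it runs in polynomial time.

**Theorem 1.** *For any weights $d$, the effect of $\mathbf X$ on $\mathbf Y$ is F-identifiable under $\mathcal C_d$ iff F-ID succeeds with the cut rank. This remains true if each observed $V$ must have exactly $q^{d_V}$ states, for any sufficiently large prime power $q$.*

For the weights in Proposition 3(b), the two tests need only graph search. A variable $A$ is free in $\mathbf S$ iff $B_{\mathbf Z}(\mathbf S)=B_{\mathbf Z}(\mathbf S\setminus A)\cup\{A\}$. In words, $A$ is never needed to determine one member of $\mathbf S$ from the others. A regime $\mathbf Z$ covers $\mathbf S$ iff $B_{\mathbf X\cup\mathbf Z}(\mathbf S)=B_{\mathbf Z}(\mathbf S)$. With these tests, Theorem 1 and Propositions 2 and 5 give the following.

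**Corollary 1.** *An effect is F-identifiable under some consistent set of marginal positivity constraints iff F-ID succeeds. For observational data, this happens iff both of the following hold:*

- *no c-component $\mathbf D$ of $\mathbf R$ has a functional hedge;*
- *$B_{\mathbf X}(\mathbf S)=B_\emptyset(\mathbf S)$ whenever $\mathbf S$ is the scope of such a $\mathbf D$ or the parent set of a relevant derived variable.*

To illustrate, take observational data on the graph
$$X\to M\leftarrow T,\qquad M\to A\to B\to Y\leftarrow T,\qquad X\leftrightarrow A,\qquad X\leftrightarrow Y,$$
where $M=f(X,T)$ is derived. For the effect of $X$ on $Y$, the c-components of $\mathbf R$ are $\{T\},\{A\},\{B\},\{Y\}$. The first and third are immediate. For the other two, Reduce first obtains $\{X,A,Y\}$. The sink $X$ is not yet free, because the scope contains both $M$ and $T$. For $\mathbf D=\{A\}$, deleting $Y$ removes $T$ from the scope and frees $X$. For $\mathbf D=\{Y\}$, deleting $A$ removes $M$ and frees $X$. The result is
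$$\Pr\nolimits_x(y)=\sum_{t,a,b}\Pr(t)\Pr(b\mid a)\Big[\sum_{x'}\Pr(x')\Pr\big(a\mid x',M{=}f(x,t)\big)\Big]\Big[\sum_{x',a'}\Pr(x')\Pr(a'\mid x',t)\Pr(y\mid x',t,a',b)\Big].$$
This formula needs only $\Pr(X,M)>0$ and $\Pr(X,T,A,B)>0$.

No application of the ID algorithm to a strictly positive margin identifies this effect. Such a margin must omit $M$ or $T$. Omitting $M$ creates a hedge on $\{X,A\}$, and omitting $T$ creates one on $\{X,M,Y\}$.

Treating $M$ as an ordinary variable is also wrong. If we add the edge $T\to A$, the ID algorithm still returns a formula. But $\{X,A\}$ is now a functional hedge, so no consistent marginal constraints make the effect identifiable.

State spaces matter as well. In the original graph, $X$ is free in $\{X,A,M\}$ iff $\min(d_M,d_T)=\min(d_M,d_X+d_T)$. So with the prescribed state spaces of Theorem 1, the effect is F-identifiable iff $M$ has no more states than $T$.

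### 5.2 Known Linear Functions

We now fix a linear system and consider all projected models that have these functions and satisfy $Q[\mathbf N\setminus\mathbf Z]>0$ on $\Omega_{\mathbf Z}$ for each $\mathbf Z\in\mathcal Z$. For observational data, this is just $\Pr(\mathbf N)>0$. Over $\mathbb R$, kernels are bounded densities that are continuous in $(a,\mathrm{pa}_A)$, hidden variables are arbitrary, and sums become integrals.

Two changes to F-ID are needed. Line 2 is dropped, since the functions are known. Also, coefficients may cancel, so we build $\mathbf R$ as follows. Start with the empty set, and repeatedly add any $A\in\mathbf N\setminus\mathbf X$ on which some variable in $\mathbf Y\cup\mathrm{Pa}(\mathbf R)$ has a nonzero coefficient in regime $\mathbf X$. Equation (3) continues to hold.

**Theorem 2.** *Fix a linear system over $\mathbb R$, or over a finite field with more than $6^{m+1}n$ elements. The effect of $\mathbf X$ on $\mathbf Y$ is identifiable among the models above iff F-ID succeeds with the linear rank.*

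The coefficients need not be generic. For example, let $X,T_1,T_2$ be real roots, with $X\leftrightarrow Y$ as the only bidirected edge. Let the parents of $Y$ be
$$M_1=X+T_1+T_2\quad\text{and}\quad M_2=T_1+\alpha T_2.$$
Then $X$ is free in $\{X,Y,M_1,M_2\}$ iff $\alpha\ne1$. Hence the effect of $X$ on $Y$ is identifiable iff $\alpha\ne1$.

For a derived treatment, consider age $A$, period $P$ and cohort $K=P-A$. Winship and Harding [16] proposed separating their effects by measuring mechanisms. With the edges $A\to Y\leftarrow P$ and $K\to M\to Y$, F-ID identifies the effect of $K$ on $Y$. If we add $M\leftrightarrow Y$, the scope of $\{M,Y\}$ has rank four in the data and rank five under the intervention. The effect is then unidentifiable.

The idea behind completeness is as follows. A functional hedge supplies a linear relation $k=0$ that holds in the data and involves every sink outside $\mathbf D$. For a linear form $g$ on $\mathbf D^+$, the oscillations $\cos g$ and $\cos(g+k)$ then coincide in the data. We let $\mathbf D$ produce the first and let the whole hedge produce the second, with the opposite sign. They cancel in the data, while only the first contributes to the causal effect.

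## 6 Conclusion

We extended the classical completeness theorem for causal effects to graphs with functional variables. Two rank tests suffice: one says when a variable can be summed out, and the other says when an intervention stays within the data. The resulting algorithm is complete under the strongest consistent marginal constraints, under the whole family $\mathcal C_d$, and for known linear functions. We do not claim completeness for other sets of positivity constraints or for known nonlinear functions. Conditional and counterfactual queries are also left open.

## Appendix A: Three Lemmas

**Lemma 1.**

- *(a) If $\mathbf K$ determines $\mathbf S$ in regime $\mathbf Z$, then $\mathbf S$ is a function of $\mathbf K$ on $\Omega_{\mathbf Z}$.*
- *(b) If moreover $d(\mathbf K)=\rho_{\mathbf Z}(\mathbf S)$, then $\rho_{\mathbf Z}(\mathbf K)=d(\mathbf K)$.*
- *(c) A set that determines $\mathbf S$ in a regime also determines it in every smaller regime.*
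- *(d) The set $B_{\mathbf Z}(\mathbf S)$ determines $\mathbf S$ and is its own basis.*

*Proof.* (a) If $\mathbf K$ determines $V\notin\mathbf K$, then $V$ is not an input and $\mathbf K$ determines every parent of $V$. Use induction along the topological order.

(b) Any set that determines $\mathbf K$ also determines $\mathbf S$.

(c) Given a path of the smaller regime, take its suffix from the last input of the larger regime. This is a path of the larger regime.

(d) On any $\mathbf Z$-path that ends in $\mathbf S$, the first node in $\mathbf S$ belongs to the basis. Each member of the basis ends a $\mathbf Z$-path that avoids the rest of $\mathbf S$, and hence the rest of the basis. ∎

**Lemma 2.** *For every sufficiently large prime power $q$, some linear system over $\mathbb F_q$ has both of these properties in every regime $\mathbf Z$. The linear rank equals the cut rank. A variable $V$ has a nonzero coefficient on an input $A$ iff a $\mathbf Z$-path leads from $A$ to $V$.*

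*Proof.* The linear rank is at most the cut rank by Lemma 1(a). For the reverse inequality, fix $\mathbf Z$ and $\mathbf S$. Split each variable into its $d_V$ coordinates. For $W\in\mathbf W\setminus\mathbf Z$, draw an edge from every coordinate of a parent of $W$ to every coordinate of $W$.

Suppose a set of coordinates meets all paths from the inputs to $\mathbf S$. Then the variables that it contains in full determine $\mathbf S$, so it has at least $\rho_{\mathbf Z}(\mathbf S)$ elements. By Menger's theorem, there are $\rho_{\mathbf Z}(\mathbf S)$ disjoint paths from input coordinates to coordinates of $\mathbf S$. Set the coefficients on these paths to one and all others to zero. A minor of that order, in the matrix that maps the inputs to $\mathbf S$, then equals $\pm1$. So this minor is a nonzero polynomial in the coefficients over every field.

In the same way, a $\mathbf Z$-path from $A$ to $V$ makes an entry of the coefficient of $V$ on $A$ a nonzero polynomial. Without such a path, the coefficient is zero. We have finitely many nonzero polynomials, with degrees bounded independently of $q$. For large $q$, some choice of coefficients is a root of none of them. ∎

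**Lemma 3.** *Let $b_A(a\mid\mathrm{pa}_A)$, for $A\in\mathbf N$, be positive kernels. Let $\mathbf C_1,\dots,\mathbf C_s\subseteq\mathbf N$ be sets, not necessarily distinct, that are each connected by bidirected edges and that have a common member. For $A\in\mathbf C_t$, let $\varphi_{t,A}(a,\mathrm{pa}_A)$ be a bounded continuous real function with mean zero under $b_A$ for every $\mathrm{pa}_A$. For all small $\varepsilon>0$, there are positive kernels, with each hidden variable binary and entering two kernels, such that for every $\mathbf C\subseteq\mathbf N$,*
$$Q[\mathbf C]=\Big(\prod_{A\in\mathbf C}b_A\Big)\Big(1+\varepsilon\sum_{t:\ \mathbf C_t\subseteq\mathbf C}\ \prod_{A\in\mathbf C_t}\varphi_{t,A}\Big).$$

*Proof.* Choose a bidirected spanning tree of each $\mathbf C_t$. Put an independent uniform sign $U_{t,e}$ on each edge $e$ of that tree. Define
$$f_A=b_A\Big(1+\sum_{t:\ A\in\mathbf C_t}\varepsilon^{1/|\mathbf C_t|}\,\varphi_{t,A}\prod_{e\ni A}U_{t,e}\Big).$$
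This kernel is normalized, and it is positive for small $\varepsilon$.

Expand $\prod_{A\in\mathbf C}f_A$. Each term assigns at most one index $t$ to each variable. If $t$ is assigned to some but not all of $\mathbf C_t$, then some sign occurs exactly once, and the term has expectation zero. Two indices cannot both be assigned in full, because their sets have a common member. The remaining terms give the stated formula. ∎

## Appendix B: Proofs

We prove Proposition 3 before Proposition 2, and Theorem 2 before Theorem 1.

### Proof of Proposition 1

Given a model of $G$, draw in advance, for each hidden non-functional variable, a random table of its responses to all instantiations of its parents. Take these tables as $\mathbf U$, and substitute out all hidden variables of $G$. An observed $A$ then depends only on its parents in the projection and on the tables of variables that reach it. If $A$ is derived, there are no such tables and the dependence is deterministic. This is a projected model.

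Conversely, first average out any hidden variable that enters only one kernel. Assign each remaining hidden variable to a hidden non-functional node of $G$ that reaches both variables concerned. For each stochastic $A$ that is functional in $G$, represent its kernel by an independent random table of responses to $(\mathrm{pa}_A,\mathbf u)$. Assign this table to a hidden non-functional node that reaches $A$.

Let every hidden node of $G$ take as its value the tuple of its parents' values and the random objects assigned to it. Hidden functional nodes are then deterministic. Each observed variable can read all it needs from its parents in $G$, and it does so deterministically if it is functional. Both constructions remain valid under every intervention on $\mathbf V$. ∎

### Proof of Proposition 3

(a) By Lemma 1(a), $\Omega_{\mathbf Z}(\mathbf S)$ has at most $q^{\rho_{\mathbf Z}(\mathbf S)}$ points. So $\mathbf S$ can be positive only if $\rho_{\mathbf Z}(\mathbf S)=d(\mathbf S)$. The system of Lemma 2, with positive kernels, satisfies all these constraints.

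(b) Let $\mathbf B=B_{\mathbf Z}(\mathbf S)$, which determines $\mathbf S$ by Lemma 1(d). Suppose $\mathbf K$ determines $\mathbf S$ and does not contain $\mathbf B$. Let $V$ be the earliest member of $\mathbf B\setminus\mathbf K$. Some $\mathbf Z$-path to $V$ avoids $\mathbf S\setminus V$, and $\mathbf K$ meets it at an earlier node outside $\mathbf S$. That node has weight at least $2d_V>d(\mathbf B\setminus\mathbf K)$. Hence $d(\mathbf K)>d(\mathbf B)$.

(c) If $\mathbf S$ contains some $W\in\mathbf W\setminus\mathbf Z$, replacing $W$ by its parents gives a lighter set that determines $\mathbf S$. ∎

### Proof of Proposition 2

Consistency follows from Proposition 3(a) and (b). If $B_{\mathbf Z}(\mathbf S)\ne\mathbf S$, then one member of $\mathbf S$ is a function of the others on $\Omega_{\mathbf Z}$, so $\mathbf S$ cannot be positive.

For a constraint $\Pr(\mathbf S\mid\mathbf T)>0$, let $\mathbf K=B_\emptyset(\mathbf T)$. By Lemma 1, $\mathbf T$ is a function of $\mathbf K$, and $\mathcal C^*$ contains $\Pr(\mathbf K)>0$. Under $\mathcal C^*$, the constraint is therefore equivalent to $\Pr(\mathbf S,\mathbf K)>0$. This marginal constraint either belongs to $\mathcal C^*$ or is inconsistent. ∎

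### Proof of Proposition 4

*Cut rank.* (a) Let $\mathbf K$ be a lightest set that determines $\mathbf S\setminus A$. Then $\mathbf K\cup\{A\}$ determines $\mathbf S$. Freeness implies that $A\notin\mathbf K$ and that $\mathbf K\cup\{A\}$ is a lightest such set. By Lemma 1(b), it is positive. So $A$ can take any value while $\mathbf K$, and with it $\mathbf S\setminus A$, is held fixed.

(b) Let $\mathbf K$ be a lightest set that determines $\mathbf S$ in regime $\mathbf X\cup\mathbf Z$. By Lemma 1(c) and covering, it is also a lightest such set in regime $\mathbf Z$. Hence it is positive in $\mathbf Z$. Every point of $\Omega_{\mathbf X}$ thus agrees on $\mathbf K$ with some point of $\Omega_{\mathbf Z}$. Both points lie in $\Omega_{\mathbf X\cup\mathbf Z}$, so they agree on $\mathbf S$ by Lemma 1(a).

*Linear rank.* We have $\Omega_{\mathbf Z}(\mathbf S)\subseteq\mathbb K^{d_A}\times\Omega_{\mathbf Z}(\mathbf S\setminus A)$, with equality iff the dimensions agree. This gives (a) and its converse.

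The values of $\mathbf N$ and the residuals $w-f_W(\mathrm{pa}_W)$ are linear coordinates on the space of all instantiations. The space $\Omega_{\mathbf Z}$ is defined by the vanishing of the residuals outside $\mathbf Z$. Therefore $\Omega_{\mathbf X\cup\mathbf Z}=\Omega_{\mathbf X}+\Omega_{\mathbf Z}$. Restricting to $\mathbf S$ gives (b) and its converse. ∎

### Proof of Proposition 5

A returned set other than $\mathbf D$ is a functional hedge by definition. For the converse, note that if $A$ is free in $\mathbf S$, it is free in every subset of $\mathbf S$ that contains it. This follows from Proposition 4 for the linear rank, and then from Lemma 2 for the cut rank. So neither step of Reduce can remove a member of a functional hedge.

We now show by induction that $Q[\mathbf C]$ is known on $\Omega_{\mathbf Z}$ throughout the run. Initially it is given by the data; over $\mathbb R$, it is the unique continuous density. The c-factors of all subsets of $\mathbf N\setminus\mathbf Z$ are positive on $\Omega_{\mathbf Z}$, since a positive product of kernels has positive subproducts.

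When a free sink is deleted, Proposition 4(a) shows that each term in (2) equals the value of $Q[\mathbf C]$ at some point of $\Omega_{\mathbf Z}$. So the sum is known.

For the c-component step, list $\mathbf C$ as $A_1,\dots,A_k$ in topological order, and let $\mathbf C^i=\{A_1,\dots,A_i\}$. All other members of the scope of $\mathbf C^i$ precede $A_i$. Changing the input $A_i$ and recomputing the derived variables leaves them fixed. Thus (2) yields $Q[\mathbf C^{i-1}]$ on $\Omega_{\mathbf Z}$ from $Q[\mathbf C^i]$. For a c-component $\mathbf C'$ of $\mathbf C$, identity (1) gives the telescoping product
$$\prod_{A_i\in\mathbf C'}\frac{Q[\mathbf C^i]}{Q[\mathbf C^{i-1}]}=\prod_{A_i\in\mathbf C'}\frac{Q[\mathbf C^i\cap\mathbf C']}{Q[\mathbf C^{i-1}\cap\mathbf C']}=Q[\mathbf C'].\qquad∎$$

### Proof of Theorem 2

**Soundness.** Under the intervention $\mathbf x$, the parents of each $A\in\mathbf R$ are functions of $\mathbf x$ and of earlier members of $\mathbf R$. Given $\mathbf U$, the distribution of $\mathbf R$ is therefore the product of its kernels. Averaging over $\mathbf U$ and applying (1) gives (3). If F-ID succeeds, Proposition 5 determines each $Q[\mathbf D]$ on some $\Omega_{\mathbf Z}$, and Proposition 4(b) then determines it on $\Omega_{\mathbf X}$. Finally, $\mathbf Y$ is a known function of $(\mathbf R,\mathbf x)$.

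**Completeness.** Suppose line 1 fails at $\mathbf D$. A *form* is a linear map $\ell(\mathbf v)=\sum_V\ell_V\cdot v$ into $\mathbb K$. We call $\ell_V$ its *block* at $V$, and say that $\ell$ is *over* $\mathbf S$ if its blocks outside $\mathbf S$ vanish. Fix a nontrivial additive character $\chi$ of $\mathbb K$, with $\chi(t)=e^{it}$ over $\mathbb R$, and write $\chi_\ell=\chi\circ\ell$. We repeatedly use that a proper affine subspace has measure zero over $\mathbb R$, and relative size at most $1/q$ over $\mathbb F_q$.

*Step 1: forms that carry a change to the outcomes.* Consider a form $\eta$ over $\mathbf Y$ and forms $\gamma_A$ over $\mathrm{Pa}(A)$, for $A\in\mathbf R$. On $\Omega_{\mathbf X}$ we can write uniquely
$$\eta+\sum_{A\in\mathbf R}\gamma_A=\sum_{A\in\mathbf R}\lambda_A\cdot a+\xi(\mathbf x),$$
with $\xi$ linear. Each $\lambda_A$ depends linearly on the chosen forms. By the construction of $\mathbf R$, it is not identically zero. So we can choose the forms with $\lambda_A\ne0$ for all $A\in\mathbf R$. Put
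$$\beta_A=\lambda_A\cdot a-\gamma_A,\qquad g=\sum_{A\in\mathbf D}\beta_A.$$
Then $g$ is over $\mathbf D^+$, its block at each sink $A$ of $\mathbf D$ is $\lambda_A$, and
$$g+\sum_{A\in\mathbf R\setminus\mathbf D}\beta_A-\eta=-\xi(\mathbf x)\quad\text{on }\Omega_{\mathbf X}.\tag{4}$$
Define the forbidden blocks $F_A=\{0,\lambda_A,-\lambda_A\}$ for $A\in\mathbf R\setminus\mathbf D$, and $F_A=\{0\}$ for all other $A\in\mathbf N$.

*Step 2: relations that hide the change.* Let $J=\{j:\mathbf Z_j\cap\mathbf D=\emptyset\}$. For $j\in J$, let $\mathbf C_j=\text{Reduce}(\mathbf D,\mathbf Z_j)$, and let $L_j$ be the space of forms over $\mathbf C_j^+$ that vanish on $\Omega_{\mathbf Z_j}$. Let $J_0=\{j\in J:\mathbf C_j=\mathbf D\}$.

For $j\in J_0$, the regime $\mathbf Z_j$ does not cover $\mathbf D^+$. By Proposition 4, the points of $\Omega_{\mathbf X}$ whose restriction lies in $\Omega_{\mathbf Z_j}(\mathbf D^+)$ form a proper subspace. Fix $\mathbf v^*\in\Omega_{\mathbf X}$ outside all these subspaces. Then $k\mapsto k(\mathbf v^*)$ is a nonzero linear map on $L_j$ for every $j\in J_0$.

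Given $k_j\in L_j$ and $\tau\in\{-1,0,1\}^J$, put
$$\mathbf C_\tau=\mathbf D\cup\bigcup_{\tau_j\ne0}\mathbf C_j,\qquad\ell_\tau=g+\sum_{j\in J}\tau_jk_j.$$
The set $\mathbf C_\tau$ is connected by bidirected edges, and $\ell_\tau$ is over its scope. We claim that the $k_j$ can be chosen so that:

- (i) for every $\tau$ and every sink $A$ of $\mathbf C_\tau$, the block of $\ell_\tau$ at $A$ is not in $F_A$;
- (ii) $\chi(k_j(\mathbf v^*))\ne1$ for every $j\in J_0$.

Fix $\tau$, a sink $A$ of $\mathbf C_\tau$, and an element of $F_A$. The choices that make the block equal to this element form an affine subspace of $\prod_jL_j$, possibly empty. This subspace is proper, for the following reasons.

- If $A\in\mathbf D$, the choice with all $k_j=0$ gives the block $\lambda_A\notin F_A$.
- Otherwise $A$ is a sink of a functional hedge $\mathbf C_j$ with $\tau_j\ne0$. By Proposition 4, the space $\Omega_{\mathbf Z_j}(\mathbf C_j^+)$ is not closed under changing $A$. So some form in $L_j$ has a nonzero block at $A$, and the block of $\ell_\tau$ is not constant.

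There are at most $3^{m+1}n$ such subspaces. Over $\mathbb R$, almost every choice satisfies (i) and (ii). Over $\mathbb F_q$, a uniform choice violates (i) with probability at most $3^{m+1}n/q<2^{-m}$, and it satisfies (ii) with probability at least $2^{-m}$. This proves the claim.

*Step 3: the two models.* We first split $\ell_\tau=\sum_{A\in\mathbf C_\tau}\ell_\tau^A$, where $\ell_\tau^A$ is over $\{A\}\cup\mathrm{Pa}(A)$ and its block $\mu_{\tau,A}$ at $A$ is not in $F_A$.

- A sink keeps its whole block, which is allowed by (i).
- Any other member of $\mathbf C_\tau$ keeps an arbitrary block outside $F_A$, and passes the remainder to the form of one child in $\mathbf C_\tau$.
- A parent outside $\mathbf C_\tau$ passes its whole block to the form of one child in $\mathbf C_\tau$.

Next choose positive distributions $\pi_A$ under which $\chi(\nu\cdot a)$ has mean zero for each of the finitely many nonzero vectors $\nu$ among $\lambda_A$, $\mu_{\tau,A}$ and $\mu_{\tau,A}\pm\lambda_A$. Over $\mathbb F_q$, the uniform distribution works. Over $\mathbb R$, take independent coordinates with density proportional to $\mathrm{sinc}^2(\delta t)+\mathrm{sinc}^2(\delta t+1)$, where $\mathrm{sinc}\,t=\sin t/t$. This density is positive, bounded and continuous. Its Fourier transform vanishes outside $[-2\delta,2\delta]$, so a small $\delta$ works.

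For complex parameters $c$ and $c_A$ of modulus less than one, define
$$b_A=\pi_A\big(1+\mathrm{Re}(c_A\chi_{\beta_A})\big)\quad\text{for }A\in\mathbf R\setminus\mathbf D,\qquad b_A=\pi_A\quad\text{otherwise}.$$
These are positive kernels. Each $\chi_{\ell_\tau^A}$ has mean zero under $b_A$, because $\mu_{\tau,A}\notin F_A$.

The first model has the kernels $b_A$. For the second, let $w(0)=2$, $w(\pm1)=-1$ and $w_\tau=\prod_jw(\tau_j)$. The function $w_\tau\mathrm{Re}(c\chi_{\ell_\tau})$ is a finite sum of products over $A\in\mathbf C_\tau$. In each product, the factor for $A$ is a multiple of the real or imaginary part of $\chi_{\ell_\tau^A}$. So for small $\varepsilon>0$, Lemma 3 gives a second model with positive kernels and c-factors
$$Q'[\mathbf C]=\Big(\prod_{A\in\mathbf C}b_A\Big)\Big(1+\varepsilon\sum_{\tau:\ \mathbf C_\tau\subseteq\mathbf C}w_\tau\,\mathrm{Re}(c\chi_{\ell_\tau})\Big).\tag{5}$$

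*Step 4: the data agree.* Take $\mathbf C=\mathbf N\setminus\mathbf Z_j$ in (5). If $j\notin J$, the sum is empty. If $j\in J$, then $\mathbf C_j\subseteq\mathbf C$, so the condition $\mathbf C_\tau\subseteq\mathbf C$ does not depend on $\tau_j$. On $\Omega_{\mathbf Z_j}$ we have $k_j=0$, so $\ell_\tau$ does not depend on $\tau_j$ there either. Summing over $\tau_j$ produces the factor $2-1-1=0$. Hence the two models have the same data.

*Step 5: the effects differ.* Since $\mathbf D$ is a c-component of $\mathbf R$, we have $\mathbf C_\tau\subseteq\mathbf R$ iff $\tau_j=0$ for all $j\in J\setminus J_0$. For $\mathbf C=\mathbf R$, the sum in (5) is therefore
$$2^{|J\setminus J_0|}\,\mathrm{Re}(c\chi_g)\,\Psi,\qquad\text{where }\Psi=\prod_{j\in J_0}|1-\chi_{k_j}|^2.$$

Intervene with the value $\mathbf x^*$ of $\mathbf X$ in $\mathbf v^*$. By (3), the two expectations of $\chi(-\eta(\mathbf Y))$ differ by a positive multiple of
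$$\Delta=\int\chi_{-\eta}\,\mathrm{Re}(c\chi_g)\,\Psi\prod_{A\in\mathbf R}b_A\;d\mathbf r.$$
The integrand is evaluated on $\Omega_{\mathbf X}$ at $(\mathbf r,\mathbf x^*)$, and the integral is a sum over $\mathbb F_q$.

Now $\Delta$ is a polynomial in $c$, the $c_A$, and their conjugates. By (4), the coefficient of the monomial $c\prod_{A\in\mathbf R\setminus\mathbf D}c_A$ is
$$2^{-|\mathbf R\setminus\mathbf D|-1}\,\chi(-\xi(\mathbf x^*))\int\Psi\prod_{A\in\mathbf R}\pi_A\;d\mathbf r.$$
The function $\Psi$ is continuous and nonnegative. By (ii), it is positive at the value of $\mathbf R$ in $\mathbf v^*$. So this coefficient is nonzero, and $\Delta\ne0$ for some choice of the parameters. Fix that choice and then fix $\varepsilon$. The two models disagree on $\Pr_{\mathbf x^*}(\mathbf Y)$. ∎

### Proof of Theorem 1

By Proposition 1, we may work with projected models. The counterexamples below satisfy the condition of its converse.

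**Soundness.** Under $\mathcal C_d$, the inputs of each $\mathbf Z\in\mathcal Z$ are positive. So $Q[\mathbf N\setminus\mathbf Z]>0$ on $\Omega_{\mathbf Z}$, and the data reveal $\Omega_{\mathbf Z}$.

Given $(\mathbf r,\mathbf x)$, evaluate the relevant derived variables in topological order. By line 2 and Proposition 4(b), each parent instantiation that arises occurs in a regime that does not intervene on the variable. The data thus reveal each function value that is needed. This determines the values of $\mathbf Y\cup\mathrm{Pa}(\mathbf R)$. The rest follows as in the soundness part of Theorem 2. The numbers of states were not used.

**Completeness.** Take the linear system of Lemma 2, with $q>6^{m+1}n$. Its ranks are the cut ranks, and its set $\mathbf R$ from Section 5.2 is the one from Section 5.1. With positive kernels, it satisfies $\mathcal C_d$. So if line 1 fails, the two models built for Theorem 2 show that the effect is not F-identifiable.

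Suppose instead that line 2 fails at $W$. By Proposition 4, and since $q>m$, there is a point $\mathbf v\in\Omega_{\mathbf X}$ whose value $\mathbf p$ on $\mathrm{Pa}(W)$ lies outside $\Omega_{\mathbf Z}(\mathrm{Pa}(W))$ for every $\mathbf Z\in\mathcal Z$ that omits $W$. Changing the single value $f_W(\mathbf p)$ therefore leaves the data unchanged, whatever the kernels are. It remains to make such a change visible in $\mathbf Y$.

Take a directed path from $W$ to $\mathbf Y$ that avoids $\mathbf X$. Let $A_0=W$, and let $A_1,\dots,A_s$ be its stochastic nodes in order. For $i<s$, let $T_i$ be the node just before $A_{i+1}$, and let $T_s$ be the last node. By Lemma 2, $T_i$ has a nonzero coefficient on the input $A_i$ in regime $\mathbf X\cup\{W\}$.

Start from $\mathbf v$ and work in this regime. For $i=0,\dots,s$ in turn, change $A_i$ if necessary so that $T_i$ differs from its value in $\mathbf v$. Later changes do not affect $T_i$. The resulting point $\mathbf v'$ differs from $\mathbf v$ on $\mathbf Y$, and agrees with it on $\mathbf X$ and $\mathrm{Pa}(W)$. Moreover, every stochastic variable whose value has changed has a parent whose value has changed.

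Let each stochastic $A$ take its value in $\mathbf v$ when its parents take their values in $\mathbf v$, and its value in $\mathbf v'$ otherwise. Use these kernels in two models. The first has the original functions. In the second, $f_W(\mathbf p)$ is the value of $W$ in $\mathbf v'$. Under the intervention that sets $\mathbf X$ as in $\mathbf v$, the first model produces $\mathbf v$ and the second produces $\mathbf v'$.

Finally, mix a small amount of uniform noise into the common kernels. The effects still differ, by continuity. The first model now satisfies $\mathcal C_d$, and so does the second, since it has the same data. In both cases, each observed $V$ has exactly $q^{d_V}$ states. ∎
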